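# Online Submodular Set Cover, One Round at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Guillory and Bilmes for online submodular set cover, and of their offline theorem on greedy selection with additive errors. The proof rests on one inequality comparing the cover times of a single objective under two arbitrary sequences. Both theorems follow by summing this inequality over the objectives. The argument uses no histograms, phases, integrals or meta-actions, and imports no lemmas. It gives the same ratio $4(\ln(1/\epsilon)+2)$ for the same algorithms, with additive terms smaller by a factor of at least $\ln(1/\epsilon)+2$.

## 1 Problem

Many ranking tasks charge for how far down a list one must go before some need is met. A user reads search results until satisfied, and a doctor orders tests until a diagnosis is clear. Guillory and Bilmes [1] introduced *online submodular set cover* to model such tasks when they recur and each list must be chosen before the need is known.

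Let $V$ be a ground set of $n$ items. An *objective* is a set function $F$ with $F(\emptyset)=0$ and $F(V)\ge 1$ that is *monotone* and *submodular*. That is, the *gain* $F(A+v)-F(A)$ is non-negative and does not increase as $A$ grows. A set $A$ *covers* $F$ if $F(A)\ge1$. For a sequence $S=(v_1,\dots,v_n)\in V^n$, possibly with repeats, write $S_i=\{v_1,\dots,v_i\}$ and $S_0=\emptyset$. The *cover time* is

$$\ell(F,S)\triangleq\min\big(\{n\}\cup\{i:F(S_i)\ge1\}\big).$$

An oblivious adversary fixes objectives $F^1,\dots,F^T$. In round $t$ the learner picks $S^t\in V^n$, then sees $F^t$ and pays $\ell(F^t,S^t)$. Its *$\alpha$-regret* is

$$R_\alpha\triangleq\sum_t\ell(F^t,S^t)-\alpha\min_{S^*\in V^n}\sum_t\ell(F^t,S^*).$$

Throughout, $\epsilon\in(0,1]$ is a lower bound on every non-zero gain of every objective considered, and

$$\gamma\triangleq\ln(1/\epsilon)+2 .$$

The main theorem of [1] states that an efficient algorithm achieves $\mathbb E[R_\alpha]\le n^2\sqrt{T\ln n}$ for $\alpha=4\gamma$. We reprove it together with the offline results behind it, keeping the theorem numbers of [1].

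## 2 Background and Related Work

Azar and Gamzu [2] proved the ratio $4\gamma$ for the offline problem by extending the histogram method of Feige, Lovász and Tetali [3]. They draw one histogram for the optimum, one for the greedy solution, and one for each of $n$ residual instances, and prove containments between them. Guillory and Bilmes [1] take two lemmas from [2] and reshape the greedy histogram to absorb additive errors. They then pass to the online problem by extending the objectives to meta-actions, following Streeter and Golovin [4]. The use of one learner per position comes from [4] and from Radlinski et al. [5].

Im, Nagarajan and van der Zwaan [6] gave a shorter offline analysis with a larger constant. They divide time into doubling phases and derive a recurrence for the number of uncovered objectives. Al-Thani, Cui and Nagarajan [7] refined this approach, in the more general adaptive setting, and recovered the leading constant 4. Theirs is the simplest earlier analysis with that constant that we know of, and the closest to ours. It expresses both costs as integrals of non-completion probabilities, bounds the greedy score accumulated after each time from above and below, and combines the bounds in a double integral. It treats exact greedy selection, so it does not itself give the theorems of [1].

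Our ingredients come from these papers. Lemma 1 is due to [2], and we include a proof. Comparing step $i$ with an optimal prefix of length proportional to $i/\gamma$ is an idea of [6, 7], and our estimates (2) and (3) are single-objective counterparts of Lemmas 2.6 and 2.5 of [7]. Weighted sums of greedy inequalities also appear in dual fitting for min-sum set cover [8] and in budgeted ranking [9].

What we add is the observation that the comparison can be finished for one objective, before anything is assumed about how the sequence was chosen. The analyses in [1, 2, 6, 7] invoke the greedy rule early. That rule concerns all objectives together, so they must track how much of the population remains uncovered at each time. For one objective there are only two numbers to track, its two cover times. The containment, recurrence or double integral is then replaced by counting the integers in an interval. Because the resulting inequality holds for every sequence, additive errors and sequences that change between rounds need no separate argument.

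## 3 Offline Analysis

The algorithm of [2] scores an item by the fraction of the remaining requirement that it supplies:

$$\delta(F,A,v)\triangleq\begin{cases}\min\left(\dfrac{F(A+v)-F(A)}{1-F(A)},\,1\right)&\text{if }F(A)<1,\\[2mm] 0&\text{otherwise.}\end{cases}$$

> **Algorithm 1** (Offline Adaptive Residual [2]). For $i=1,\dots,n$, choose $v_i\in V$ to maximize $\sum_t\delta(F^t,S_{i-1},v_i)$.

**Theorem 1** ([2]). *The total cover time of Algorithm 1 is at most $4\gamma$ times that of any sequence.*

This will be the error-free case of Theorem 2. We first prove two lemmas, neither of which involves an algorithm.

**Lemma 1** ([2]). *For any objective $F$ and any $S\in V^n$, $\ \sum_i\delta(F,S_{i-1},v_i)\le\gamma$.*

*Proof.* Call the terms $d_i\in[0,1]$. We may assume that at least two are non-zero. Let $d_p$ be the last but one of these. A non-zero term follows it, so $F(S_p)<1$. Hence $1-F(S_i)=(1-d_i)(1-F(S_{i-1}))$ for $i\le p$, and

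$$\epsilon\le F(S_p)-F(S_{p-1})\le 1-F(S_{p-1})=\prod_{i<p}(1-d_i)\le\exp\Big(-\sum_{i<p}d_i\Big).$$

So the terms before $d_p$ sum to at most $\ln(1/\epsilon)$, and the two remaining non-zero terms add at most 2. $\square$

The second lemma is the key inequality. It compares item $i$ of one sequence with item $j$ of another, for all pairs of positive integers in the triangle

$$P\triangleq\{(i,j): 2\gamma j\le i\le n\}.$$

Each $i$ is paired with at most $i/(2\gamma)$ values of $j$.

**Lemma 2.** *For any objective $F$ and any two sequences $S=(v_1,\dots,v_n)$ and $S^*=(v_1^*,\dots,v_n^*)$,*

$$\ell(F,S)\le4\gamma\,\ell(F,S^*)+2\sum_{(i,j)\in P}\Big(\delta(F,S_{i-1},v_j^*)-\delta(F,S_{i-1},v_i)\Big).\tag{1}$$

*Proof.* Let $a=\ell(F,S)$ and $b=\ell(F,S^*)$. Consider an integer $i$ with $2\gamma b\le i\le a$. Since $i\le a$, the set $S_{i-1}$ does not cover $F$. Since $b<i\le n$, the set $S_b^*$ does. Submodularity and monotonicity give

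$$\sum_{j\le b}\frac{F(S_{i-1}+v_j^*)-F(S_{i-1})}{1-F(S_{i-1})}\ \ge\ \frac{F(S_{i-1}\cup S_b^*)-F(S_{i-1})}{1-F(S_{i-1})}\ \ge\ 1 .$$

Capping each term at 1 leaves the sum at least 1, so $\sum_{j\le b}\delta(F,S_{i-1},v_j^*)\ge1$. These pairs $(i,j)$ lie in $P$, and there are at least $a-2\gamma b$ such integers $i$. Therefore

$$\sum_{(i,j)\in P}\delta(F,S_{i-1},v_j^*)\ \ge\ a-2\gamma b.\tag{2}$$

On the other hand, $\delta(F,S_{i-1},v_i)=0$ for $i>a$, so by Lemma 1

$$\sum_{(i,j)\in P}\delta(F,S_{i-1},v_i)\ \le\ \frac{a}{2\gamma}\sum_{i\le a}\delta(F,S_{i-1},v_i)\ \le\ \frac a2 .\tag{3}$$

Subtracting (3) from (2) and doubling gives (1). $\square$

The offline theorem of [1] follows at once.

**Theorem 2.** *Suppose that $S\in V^n$ satisfies, for every $i$,*

$$\sum_t\delta(F^t,S_{i-1},v_i)+R_i\ \ge\ \max_{v\in V}\sum_t\delta(F^t,S_{i-1},v).$$

*Then for every $S^*\in V^n$,*

$$\sum_t\ell(F^t,S)-4\gamma\sum_t\ell(F^t,S^*)\ \le\ \frac1\gamma\sum_i iR_i\ \le\ n\sum_iR_i .$$

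*Proof.* Sum (1) over $F=F^1,\dots,F^T$. By hypothesis, the pair $(i,j)$ contributes at most $2R_i$. Each $i$ has at most $i/(2\gamma)$ pairs, and $R_i\ge0$ because $v_i\in V$. $\square$

If the objectives take values in $[0,1]$, the proof of Lemma 1 can use the last non-zero term as $d_p$. Everything then holds with $\gamma=\ln(1/\epsilon)+1$, which is the form of the ratio in [7].

## 4 Online Analysis

The online algorithm uses a standard prediction subroutine. In each round the subroutine picks an item and then sees a loss in $[0,1]$ for every item. Its *regret* is its total loss minus that of the best fixed item. Exponential weights has expected regret at most $\sqrt{T\ln n}$ on every fixed sequence of losses [10].

> **Algorithm 2** (Online Adaptive Residual [1]). Run copies $E_1,\dots,E_n$ of the subroutine with independent random bits. In round $t$:
> 1. Let $v_i^t$ be the item picked by $E_i$, and play $S^t=(v_1^t,\dots,v_n^t)$.
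> 2. After seeing $F^t$, give $E_i$ the loss $1-\delta(F^t,S_{i-1}^t,v)$ for each $v\in V$.

**Theorem 3.** *Suppose that the subroutine has expected regret at most $r\ge0$ on every fixed sequence of losses. Then for $\alpha=4(\ln(1/\epsilon)+2)$, Algorithm 2 satisfies*

$$\mathbb E[R_\alpha]\le\frac{n(n+1)}{2\gamma}\,r .$$

*In particular, $r=\sqrt{T\ln n}$ gives $\mathbb E[R_\alpha]\le n^2\sqrt{T\ln n}/\gamma\le n^2\sqrt{T\ln n}$.*

*Proof.* The regret of $E_i$ is

$$R_i=\max_{v\in V}\sum_t\Big(\delta(F^t,S_{i-1}^t,v)-\delta(F^t,S_{i-1}^t,v_i^t)\Big).$$

Apply (1) to $F^t$, $S^t$ and a best fixed sequence $S^*$. Summing over $t$ gives

$$R_\alpha\le2\sum_{(i,j)\in P}R_i.\tag{4}$$

The losses given to each copy depend only on the objectives and the choices of earlier copies. Conditioning on the random bits of $E_1,\dots,E_{i-1}$ therefore fixes the losses of $E_i$, so $\mathbb E[R_i]\le r$. Finally, $2|P|\le\sum_i i/\gamma=n(n+1)/(2\gamma)$. $\square$

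Unlike an offline error, a realized regret can be negative. The last step of the histogram proof in [1] relies on non-negative errors, whereas (4) holds whatever their signs.

Lemma 2 also handles the variations considered in [1].

**Avoiding Duplicate Items.** When $E_i$ proposes an item already in the list, play instead the first unused item in some fixed order of $V$. A repeated item has $\delta=0$, so its replacement scores at least as much. Applying (1) to the sequence actually played still gives (4).

**Truncated Loss.** For $k\le n$, let $\ell^k=\min(\ell,k)$. The proof of Lemma 2 is unchanged if we set $a=\ell^k(F,S)$ and keep only the pairs with $i\le k$. The learner's expected truncated loss thus exceeds $4\gamma\sum_t\ell(F^t,S^*)$ by at most $k(k+1)r/(2\gamma)$. In the same way, truncation turns $n^2$ into $k^2$ in the three bounds below.

**Multiple Objectives per Round.** If each round brings $m$ objectives and charges the sum of their cover times, give $E_i$ the average of the $m$ losses. Summing (1) over all $mT$ objectives gives $\mathbb E[R_\alpha]\le mn^2r/\gamma$.

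**Bandit Setting.** Suppose that only the values $F^t(S_1^t),\dots,F^t(S_n^t)$ are revealed. These determine the loss of the item each $E_i$ picked. We can therefore use Exp3, which needs only this feedback and has $r=O(\sqrt{nT\ln n})$ [11]. Then $\mathbb E[R_\alpha]=O(n^2\sqrt{nT\ln n}/\gamma)$.

**Bandit Setting with Expert Advice.** Suppose that $m\ge2$ oblivious experts each recommend an item in every round, and that their items together cover $F^t$. Fix an ordering of the experts, and in round $t$ let $S^*$ list their items in that order. Since $S^*$ covers $F^t$, the proof of Lemma 2 applies with $P$ restricted to $j\le m$. Then (4) holds against the best ordering of the experts, with $R_i$ the regret against the best expert. Exp4 has $\mathbb E[R_i]=O(\sqrt{nT\ln m})$ [11], so the expected $\alpha$-regret is $O(n^2\sqrt{nT\ln m}/\gamma)$.

## 5 Open Problems

The factor $n^2/\gamma$ in Theorem 3 comes from the size of $P$, and we do not know the best dependence on $n$ for an efficient algorithm. Our argument also does not recover the adaptive results of [7], where diminishing returns hold only in expectation. It would be interesting to find an analogue of Lemma 2 that yields regret bounds against adaptive policies.
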